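\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate,1]{noitemsep,label=(\arabic*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\xl}{\underline{x}}
\newcommand{\xh}{\bar{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vd}{V_{\mathrm{debt}}}

\begin{document}

\title{Samurai Accountant without Dice:\\
The Worst-Case Loss from Debt\\ under Linear Audit Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note measures what the principal of \citet{BS} loses by giving up random audits.
Both parties are risk neutral, types lie in a bounded interval, and each audit costs $k$.
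For every mechanism, and so for every tight mechanism \citep{KP}, we show that some lottery over debt contracts earns at most $\gamma k$ less on each type, where
\[
\gamma=\exp\Bigl(-\sum_{n\geq 1}\frac{n!}{n^{n+1}}\Bigr)\approx 0.2569 .
\]
The constant is sharp as $k\to0$, whatever the principal's funds.
For all parameters, the loss from debt is maximized by a shifted exponential type distribution that is censored at the highest type.
We also find the largest error of the envelope formula for efficient mechanisms.
This gives the limit of the worst-case loss as $k\to\infty$ in closed form.
Depending on the principal's funds, the limit lies between $0.32$ and $1/e$ times the length of the type interval.
\end{abstract}

\section{Model}

\paragraph{Setup.}
We use the auditing model of \citet{BS}, as formulated by \citet[henceforth KP]{KP}.
A risk-neutral agent privately observes a surplus, or \emph{type}, $x\in X=[\xl,\xh]$, where $0\leq\xl<\xh<\infty$.
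Write $H=\xh-\xl$.
The agent advances some amount $y\leq x$ to a risk-neutral principal.
The principal may then audit, which reveals $x$ and costs $k>0$.\footnote{Linear costs are the case studied by \citet{BS}. KP let an audit probability $a$ have a general cost $c(a)$. Our upper bounds on lost profit carry over, with $k=c(1)-c(0)$, if $c$ lies above its chord, e.g.\ if $c$ is concave. Indeed, replacing such a cost by its chord raises the profit of every mechanism and does not change the profit of debt.}
The principal has own funds $\tau\geq0$ and so can refund at most $y+\tau$.

\paragraph{Mechanisms.}
An advance $y\in X$ is audited with probability $a(y)$, and advances below $\xl$ are always audited.
An agent who is caught withholding surplus keeps nothing.
Otherwise, the agent is refunded $r_P(y)$ after an audit and $r_\emptyset(y)$ without one.

\begin{definition}
A \emph{mechanism} is a triple $m=(a,r_P,r_\emptyset)$ with $a(y)\in[0,1]$ and $r_P(y),r_\emptyset(y)\in[0,y+\tau]$ for all $y$, under which it is optimal for each type $x$ to advance $x$.
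\end{definition}

\paragraph{Incentives and profit.}
The agent's utility, the revenue, and the profit at type $x$ are
\begin{gather*}
U_m(x)=a(x)r_P(x)+(1-a(x))r_\emptyset(x),\\
R_m(x)=x-U_m(x),\qquad \Pi_m(x)=R_m(x)-ka(x).
\end{gather*}
KP show how to eliminate the refunds.
Let $S\subseteq X$.
Call a pair of functions $(u,a)$ \emph{admissible on $S$} if, for all $y\leq x$ in $S$, we have $a(y)\in[0,1]$, $u(y)\in[0,y+\tau]$, and
\begin{equation}\label{eq:IC}
u(x)\geq(1-a(y))(x-y)+\bigl[u(y)-a(y)(y+\tau)\bigr]^{+},
\end{equation}
where $[\,\cdot\,]^+$ denotes the positive part.
Inequality \eqref{eq:IC} is the conjunction of
\begin{align}
u(x)&\geq(1-a(y))(x-y),\label{eq:A}\\
u(x)&\geq u(y)+x-y-a(y)(x+\tau).\label{eq:B}
\end{align}

\begin{definition}
A mechanism $m$ is \emph{regular} if $U_m$ is convex, weakly increasing and $1$-Lipschitz, $U_m(\xl)=0$, and each $a(y)$ is the least probability that satisfies \eqref{eq:IC} with $u=U_m$ for all $x\in[y,\xh]$.
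\end{definition}

In KP's notation, regularity means $R_m\in\Lambda$ and $a=\max\{\alpha_{R_m},\beta_{R_m}\}$.
By their Theorem~1, all tight mechanisms and all efficient mechanisms are regular.\footnote{A mechanism is efficient if $(R_m,-a)$ is undominated type by type. It is tight if the pair consisting of $\Pi_m$ and the agent's least loss from deviating is undominated type by type. The monotonicity and concavity properties go back to \citet{BS} and \citet{CW}.}
Note that regular mechanisms have $a(\xh)=0$.

\section{Random audits and debt}

The \emph{debt contract} with face value $D\in X$ audits exactly the advances below $D$ and collects $\min\{x,D\}$.
Its profit is
\[
\Pi_D(x)=\min\{x,D\}-k\,\mathbf 1\{x<D\}.
\]
Debt is optimal when audits must be non-random \citep{Townsend,GH}.\footnote{If $a$ takes only the values $0$ and $1$, let $D$ be the infimum of the unaudited advances, or $\xh$ if there are none. Types below $D$ are audited, and no type pays more than $D$. Hence $\Pi_m\leq\Pi_D$.}
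It has long been known that random audits can do better \citep{Townsend,BS,MP}.
In KP's characterization, debt is a one-parameter family within an infinite-dimensional set of efficient mechanisms.
We ask by how much this family falls short when, as in KP, profits are compared type by type.

\begin{definition}[Debt gap]
A \emph{debt lottery} is a random face value $D\in X$, drawn independently of the type and announced before the agent moves.
The \emph{debt gap} $G$ is the infimum of all $\Delta\geq0$ with the following property: for every mechanism $m$ there is a debt lottery such that
\[
\Pi_m(x)\leq\E[\Pi_D(x)]+\Delta\qquad\text{for all }x\in X.
\]
\end{definition}

The lottery serves only to make the comparison independent of a prior.
Against any given type distribution, a single face value does as well.
The face values $\xh$ and $\xl$ show that $G\leq\min\{k,H\}$, and we know of no earlier improvement on this bound.

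The closest work is by \citet{BoydSmith}, who calibrate a lending model and find that the welfare loss from debt is very small at their parameter values.
\citet{Snyder} uses a different benchmark and bounds the surplus under random audits away from the first best.
\citet{ELR} compare random and deterministic inspections of a hidden action, where the ratio of profits can grow linearly in the number of actions.

\subsection{Characterization}

For a distribution $F$ on $X$, let $V(F)$ be the supremum of $\int\Pi_m\,dF$ over regular mechanisms.
By Lemma~\ref{lem:reduction} below, other mechanisms do no better.
Let $\Vd(F)$ be the supremum over debt contracts.

For $z\in X$, let $F_z$ be the distribution of $\min\{z+kZ,\xh\}$, where $Z$ is exponential with mean $1$.
Under $F_z$, a face value $D\geq z$ leads to an audit with probability $1-e^{-(D-z)/k}$ and collects $z+k(1-e^{-(D-z)/k})$ on average.
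All such face values therefore earn $z$.
Lower ones earn less, so $\Vd(F_z)=z$.

\begin{theorem}\label{thm:worst}
For all $k>0$ and $\tau\geq0$, the infimum defining $G$ is attained, and
\[
G=\max_{F}\bigl(V(F)-\Vd(F)\bigr)=\max_{z\in X}\bigl(V(F_z)-z\bigr).
\]
\end{theorem}

A linear programming argument reduces the problem to distributions that leave the principal indifferent among all face values in their support.
However, every finite set of types supports such a distribution.
The main step is to show that suitably splitting a gap in the support never lowers the advantage of random audits.
This step relies on the order, identified by KP, in which the two refunds are used.

The next theorem evaluates the gap.
Let
\[
\varphi(w)=\int_0^w\frac{t}{e^t-t}\,dt .
\]
For $h>0$, define $w>v>0$ and $\Gamma(h)$ by
\begin{equation}\label{eq:Gamma}
w+\varphi(w)=h,\qquad\int_v^w\frac{e^t}{t}\,dt=1,\qquad\Gamma(h)=e^{-h}(e^v-1).
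\end{equation}

\begin{theorem}\label{thm:gamma}
The function $\Gamma$ increases strictly to $\gamma=\exp(-\sum_{n\geq1}n!/n^{n+1})$.
For all $k>0$, $\tau\geq0$, and $h\in(0,H/k]$,
\begin{equation}\label{eq:sandwich}
\Gamma(h)-\frac{kh}{\xh+\tau}\;\leq\;\frac Gk\;\leq\;\Gamma\Bigl(\frac Hk\Bigr)\;<\;\gamma .
\end{equation}
In particular, with the other parameters held fixed, $G\to k\,\Gamma(H/k)$ as $\tau\to\infty$, and $G/k\to\gamma$ as $k\to0$.
\end{theorem}

So, whatever the type distribution, randomization is worth less than $25.7$ percent of the cost of one audit.
The same constant answers a question in which the cost does not appear: how many audits does randomization save at a given revenue?

\begin{corollary}\label{cor:audits}
For every distribution $F$ and every regular mechanism $m$, some debt lottery has the same expected revenue as $m$ and an ex-ante audit probability of at most $\int a\,dF+\gamma$.
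For every $X$ and $\tau$, this statement fails if $\gamma$ is replaced by a smaller number.
\end{corollary}

Equal expected revenue means equal expected utility for the agent.
If the principal is a lender, a subsidy of $\gamma k$ thus suffices to switch to a debt lottery without making either party worse off ex ante.

Theorem~\ref{thm:gamma} does not determine the gap when audits are expensive and funds are small.
For this case we study the envelope formula.
If local incentive constraints were binding, as in \citet{Myerson}, we would have $R_m(x)=\xl+\int_{\xl}^xa(y)\,dy$.
This identity holds for debt lotteries, but it fails when types are tempted by distant advances.
For $x>\xl$, define $s\in(0,1)$ and $g(x)$ by\footnote{The left side of the first equation increases strictly from $0$ to $2$ on $[0,1]$. The right side lies in $(0,1]$.}
\begin{equation}\label{eq:g}
1+(e+1)s-e^s=\frac{x-\xl}{x+\tau},\qquad g(x)=(x+\tau)\,s\,\Bigl(1-\frac s2\Bigr),
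\end{equation}
and let $g(\xl)=0$.

\begin{theorem}\label{thm:envelope}
Let $\tau\geq0$.
\begin{enumerate}
\item For every regular mechanism $m$ and every type $x$,
\[
0\leq R_m(x)-\xl-\int_{\xl}^xa(y)\,dy\leq g(x).
\]
For each $x$, some regular mechanism attains the upper bound.
\item For every mechanism $m$, some debt lottery audits each type $x$ with probability at most $a(x)$ and collects at least $R_m(x)-g(x)$ from that type.
\item We have $G\leq g(\xh)$ for all $k$, and $G\to g(\xh)$ as $k\to\infty$.
\item The ratio $g(\xh)/H$ is a strictly decreasing function of $H/(\xh+\tau)$.
It tends to $1/e$ as $\tau\to\infty$.
At $\xl=\tau=0$ it equals $s_0(1-s_0/2)\approx0.3212$, where $s_0\in(0,1)$ solves $e^{s}=(e+1)s$.
\end{enumerate}
\end{theorem}

We thus have formulas for the gap in the three limits $k\to0$, $k\to\infty$, and $\tau\to\infty$.
At fixed $k$ and $\tau$, we obtain the above bounds and the reduction in Theorem~\ref{thm:worst}, but no closed form.

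\subsection{Proofs}

The first lemma contains all that the proofs take from KP.

\begin{lemma}\label{lem:reduction}
For every mechanism $m$ there is a regular mechanism $m^*$ with $U_{m^*}\leq U_m$ and $a^*\leq a$.
Likewise, if $(u,a)$ is admissible on $S\subseteq X$, there is a regular mechanism $m^*$ with $U_{m^*}\leq u$ and $a^*\leq a$ on $S$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
The first claim is KP's Lemma~5.
For the second, set $a(y)=1$ and $u(y)=y+\tau$ for $y\notin S$.
The right side of \eqref{eq:IC} is then $0$ if $y\notin S$, and it never exceeds $(1-a(y))(x+\tau)$.
Hence the extended pair is admissible on $X$.
KP's Lemma~3, with $\lambda(x)=x-u(x)$, states that every pair that is admissible on $X$ is the utility and audit probability of some mechanism.
Apply the first claim to that mechanism.
\end{proof}

Given a regular mechanism, write $U=U_m$ and
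\[
b(y)=1-a(y),\qquad r(y)=[U(y)-a(y)(y+\tau)]^+,\qquad\ell_y(x)=b(y)(x-y)+r(y).
\]
Under KP's choice of refunds, $r(y)=b(y)r_\emptyset(y)$, and $\ell_y(x)$ is what type $x>y$ gets from advancing $y$.
The monotonicity of $r$ in the next lemma is a version of KP's finding that only high types receive a refund without an audit.

We repeatedly use the following fact.
If a function $N\geq0$ is convex and $N(x')=0$ for some $x'\geq0$, then
\begin{equation}\label{eq:ratio}
\frac{N(y)}{y+\tau}=\frac{N(y)}{y-x'}\cdot\frac{y-x'}{y+\tau}\quad\text{is weakly increasing in }y>x'.
\end{equation}

\begin{lemma}\label{lem:lines}
In a regular mechanism, $b$, $r$, and $\Pi_m$ are weakly increasing.
For each $y$, we have $\ell_y\leq U$ on $X$, with equality at some point of $[y,\xh]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lines}]
For a fixed audit probability, the right sides of \eqref{eq:A} and \eqref{eq:B} weakly decrease in $y$, because $U$ is $1$-Lipschitz.
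So $a$ weakly decreases, and $b$ and $\Pi_m$ weakly increase.
Next, $r(\xl)=0$, and $r(y)=(y+\tau)[U(y)/(y+\tau)-a(y)]^+$ for $y>\xl$.
By \eqref{eq:ratio}, $r$ weakly increases.

For $x\geq y$, the inequality $\ell_y(x)\leq U(x)$ is \eqref{eq:IC}.
For $x<y$, the right side of \eqref{eq:A} is at most $0$, and that of \eqref{eq:B} is at most $U(y)-(y-x)\leq U(x)$.
Finally, if $a(y)=0$, then $\ell_y(y)=U(y)$.
If $a(y)>0$ and $\ell_y<U$ on the compact set $[y,\xh]$, then a slightly lower probability also satisfies \eqref{eq:IC}, contrary to regularity.
\end{proof}

From here through the proof of Theorem~\ref{thm:gamma}, we measure money in units of the audit cost, so that $k=1$.

A \emph{ladder} is a distribution $f$ on finitely many types $x_0<\dots<x_n$ whose tail probabilities $P_i=f(\{x_i,\dots,x_n\})$ are
\begin{equation}\label{eq:ladder}
P_i=\prod_{j=1}^{i}\frac1{1+x_j-x_{j-1}} .
\end{equation}
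For any distribution on these types, raising the face value from $x_{i-1}$ to $x_i$ changes expected profit by $(x_i-x_{i-1})P_i-(P_{i-1}-P_i)$.
So the distribution is a ladder if and only if all face values $x_0,\dots,x_n$ earn the same, namely $x_0$.
Ladders are the analogue for debt of the extremal markets of \citet{BBM}.

Define the \emph{advantage} of a ladder as $A(f)=V(f)-x_0$.
Since the face value $x_n$ earns $x_0=\E_f[x]-(1-P_n)$,
\begin{equation}\label{eq:advantage}
A(f)=1-P_n-\inf\E_f[u+a].
\end{equation}
By Lemma~\ref{lem:reduction}, the infimum may be taken either over regular mechanisms or over pairs that are admissible on the support of $f$.

\begin{lemma}\label{lem:ladders}
Suppose $A(f)\leq\Delta$ for every ladder $f$.
Then for every mechanism $m$ there is a debt lottery with $\Pi_m(x)\leq\E[\Pi_D(x)]+\Delta$ for all $x\in X$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ladders}]
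We may assume that $m$ is regular.
For a finite set $S\subseteq X$, consider the following linear program over distributions $f$ on $S$ and numbers $\pi$:
\[
\text{maximize}\quad\E_f[\Pi_m]-\pi\quad\text{subject to}\quad\E_f[\Pi_D]\leq\pi\ \text{ for all }D\in S.
\]
Take a solution with minimal support $S'=\{x_0<\dots<x_n\}$.
For distributions on $S'$, face values outside $S'$ are redundant: profit weakly rises when $D$ is raised to the next point of $S'$, or lowered to $x_n$ if $D>x_n$.
So every solution of the program for $S'$ solves the program for $S$, and therefore has support $S'$.

The program for $S'$ has a solution at a vertex.
Its feasible set has dimension $n+1$, so at least $n+1$ inequalities bind at this vertex.
As no probability vanishes, all $n+1$ debt constraints bind.
Thus the vertex is a ladder with $\pi=x_0$, and the value of the program is at most $\Delta$.
By the minimax theorem for finite games, some debt lottery satisfies the desired inequality at all $x\in S$.

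Now take finite grids that contain $\xl$ and $\xh$ and whose mesh tends to $0$, and let $D_N$ be the corresponding lotteries.
Along a subsequence, $D_N$ converges in distribution to some $D$.
Given $x$, let $x^N$ be the least point of the $N$th grid with $x^N\geq x$.
By Lemma~\ref{lem:lines},
\[
\Pi_m(x)\leq\Pi_m(x^N)\leq\E[\Pi_{D_N}(x^N)]+\Delta .
\]
The map $(x,D)\mapsto\Pi_D(x)$ is bounded and upper semicontinuous.
Hence the limit superior of the right side is at most $\E[\Pi_D(x)]+\Delta$.
\end{proof}

The next lemma is the main step.
We insert a type into a gap of a ladder and move all lower types up.
This makes low advances less tempting, so the principal would like to cut the utility of all high types.
If the high types receive large enough refunds without an audit, the cut is feasible.
If not, the new type needs no such refund, and the principal can recover the shortfall by auditing the new type less often.

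\begin{lemma}\label{lem:split}
Let $p<q$ be adjacent points of a ladder $f$.
Let $d_1>0$ and $d_2\in(0,1]$ satisfy $(1+d_1)(1+d_2)=1+q-p$, and put $\varepsilon=d_1d_2$.
Let $\tilde f$ be the ladder whose support is obtained by raising all points $y\leq p$ by $\varepsilon$, keeping all points $y\geq q$, and adding the point $t=q-d_2$.
Then $\tilde f$ and $f$ put the same probability on their highest point, and $A(\tilde f)\geq A(f)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Call a point of $f$ \emph{low} if it is at most $p$, and \emph{high} otherwise.
Let $P$ be the total probability of the high points.
Note that $t=p+\varepsilon+d_1$.
By \eqref{eq:ladder}, all points keep their probabilities, except that mass $d_2P$ passes from $p$ to $t$.
Fix a regular mechanism.
By \eqref{eq:advantage}, it suffices to find $(\tilde u,\tilde a)$, admissible on the support of $\tilde f$, with $\E_{\tilde f}[\tilde u+\tilde a]\leq\E_f[U+a]$.

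Let $M$ be the pointwise maximum of $0$ and the lines $\ell_y$ of the low points $y$.
By Lemma~\ref{lem:lines}, $M$ is convex with slopes in $[0,b(p)]$, and $0\leq M\leq U$.
Put
\[
\sigma=\frac{M(p+d_1)-M(p)}{d_1}\in[0,b(p)],\qquad\theta=\sigma\varepsilon .
\]
For $x\geq t$ we have $x-\varepsilon\geq p+d_1$, so convexity gives
\begin{equation}\label{eq:shift}
M(x-\varepsilon)\leq M(x)-\theta\leq U(x)-\theta\qquad\text{for all }x\in[t,\xh].
\end{equation}

For low $y$, set $\tilde u(y+\varepsilon)=M(y)$ and $\tilde a(y+\varepsilon)=a(y)$.
Set $\tilde u(t)=M(t-\varepsilon)=M(p)+\sigma d_1$.
For high $x$, set $\tilde a(x)=a(x)$.
It remains to choose $\tilde a(t)$ and, for each high $x$, a value $\tilde u(x)\in[U(x)-\theta,U(x)]$.
Whatever the choice,
\begin{equation}\label{eq:floor}
M(x-\varepsilon)\leq\tilde u(x)\leq U(x)\qquad\text{on the support of }\tilde f .
\end{equation}
In particular, $\tilde u(x)\in[0,x+\tau]$, and \eqref{eq:IC} holds when its two types coincide.
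Moreover, \eqref{eq:IC} holds for every advance $y+\varepsilon$ with $y$ low, since its right side is
\[
b(y)(x-\varepsilon-y)+[M(y)-a(y)(y+\varepsilon+\tau)]^+\leq\ell_y(x-\varepsilon)\leq M(x-\varepsilon).
\]
Using $M\leq U$ at the low points and $d_2\sigma d_1=\theta$, we also have
\begin{equation}\label{eq:change}
\frac{\E_{\tilde f}[\tilde u+\tilde a]-\E_f[U+a]}{P}\leq\theta+d_2\bigl(\tilde a(t)-a(p)\bigr)+\E_f[\tilde u-U\mid x\geq q].
\end{equation}
In each of two cases, we now verify \eqref{eq:IC} for high advances and for the advance $t$, and we show that the right side of \eqref{eq:change} is at most $0$.

\emph{Case 1: $r(q)\geq\theta$.}
Set $\tilde a(t)=a(p)$, and $\tilde u=U-\theta$ at the high points.
The right side of \eqref{eq:change} is $0$.
A high advance $y$ has $r(y)\geq\theta$, so the right side of \eqref{eq:IC} is $\ell_y(x)-\theta\leq\tilde u(x)$.
For the advance $t$, the right side of \eqref{eq:IC} is
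\[
b(p)(x-t)+[M(p)+\sigma d_1-a(p)(t+\tau)]^+\leq b(p)(x-t+d_1)+r(p)=\ell_p(x-\varepsilon).
\]
This is at most $\tilde u(x)$ by \eqref{eq:floor}.

\emph{Case 2: $r(q)<\theta$.}
Write $\eta=r(q)$, so that $\ell_q(x)-\eta=b(q)(x-q)$.
By Lemma~\ref{lem:lines}, $\ell_q(\hat x)=U(\hat x)$ for some $\hat x\geq q$.
The function
\[
x\mapsto b(q)(x-q)-M(x-\varepsilon)
\]
is continuous, and it is weakly increasing because $b(q)\geq b(p)$.
It is at most $0$ at $q$, and it is positive at $\hat x$ by \eqref{eq:shift}.
Let $x^\circ\in[q,\hat x]$ be a zero.
For high $x$, set $\tilde u(x)=U(x)-\theta$ if $x\leq x^\circ$, and $\tilde u(x)=U(x)-\eta$ if $x>x^\circ$.
Set $\tilde a(t)=1-\tilde b$, where
\[
\tilde b=b(p)\Bigl(1+\frac{d_1}{x^\circ-t}\Bigr).
\]
Then
\begin{equation}\label{eq:btilde}
\tilde b\,(x^\circ-t)\leq\ell_p(x^\circ-\varepsilon)\leq M(x^\circ-\varepsilon)=b(q)(x^\circ-q).
\end{equation}
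Hence $0\leq\tilde b\leq b(q)$, and so $\tilde a(t)\in[a(q),1]$.

Consider a high advance $y$ and a high type $x\geq y$.
Since $\tilde u(y)\leq U(y)-\eta$ and $r(y)\geq\eta$, the right side of \eqref{eq:IC} is at most $\ell_y(x)-\eta$.
If $x>x^\circ$, this is at most $\tilde u(x)$.
Suppose $x\leq x^\circ$.
The line $\ell_y$ is weakly steeper than $\ell_q$, and $\ell_y(\hat x)\leq U(\hat x)=\ell_q(\hat x)$.
Therefore
\[
\ell_y(x)-\eta\leq\ell_q(x)-\eta=b(q)(x-q)\leq M(x-\varepsilon)\leq\tilde u(x).
\]

Next, consider the advance $t$.
By \eqref{eq:shift},
\[
M(q-\varepsilon)\leq U(q)-\theta\leq U(q)-r(q)\leq a(q)(q+\tau).
\]
Apply \eqref{eq:ratio} to $M(\,\cdot-\varepsilon)$, which vanishes at $\xl+\varepsilon<t$.
This gives $\tilde u(t)\leq a(q)(t+\tau)\leq\tilde a(t)(t+\tau)$.
So the right side of \eqref{eq:IC} is $\tilde b\,(x-t)$.
For high $x\leq x^\circ$,
\[
\tilde b\,(x-t)\leq b(p)(x-t+d_1)\leq\ell_p(x-\varepsilon)\leq\tilde u(x).
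\]
For high $x>x^\circ$, \eqref{eq:btilde} and $\tilde b\leq b(q)$ give
\[
\tilde b\,(x-t)\leq b(q)(x-q)=\ell_q(x)-\eta\leq\tilde u(x).
\]

Finally, let $Q$ be the probability under $f$ that $x>x^\circ$, conditional on $x\geq q$.
By \eqref{eq:ladder} and $d_2\leq1$,
\[
Q\leq\frac1{1+x^\circ-q}\leq\frac1{x^\circ-t}.
\]
Since $\theta\leq\varepsilon b(p)$, the right side of \eqref{eq:change} is at most
\[
\theta Q-\frac{\varepsilon b(p)}{x^\circ-t}\leq0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The map $z\mapsto F_z$ is continuous in total variation, and profits are uniformly bounded.
So $G^*=\max_z(V(F_z)-z)$ exists.
Integrating the inequality in the definition of $G$ gives $G\geq V(F)-\Vd(F)$ for all $F$, and hence $G\geq G^*$.
By Lemma~\ref{lem:ladders}, all claims follow once we show $A(f)\leq G^*$ for every ladder $f$.

Shifting a ladder and an admissible pair to the right within $X$ preserves admissibility, since the positive part in \eqref{eq:IC} can only fall.
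By \eqref{eq:advantage}, we may thus assume $x_n=\xh$.
Write $d_j=x_j-x_{j-1}$, $h=\sum_j\log(1+d_j)$, and $z=\xh-h$.
Then $P_n=e^{-h}$ and $z\in X$.

Let $N$ be so large that $e^{h/N}\leq2$.
Applying Lemma~\ref{lem:split} repeatedly, each time cutting a piece off the upper end of a gap, we replace each gap $d_j$ by $N$ gaps of length $(1+d_j)^{1/N}-1\leq1$.
The resulting ladder $f^N$ has $A(f^N)\geq A(f)$ and puts probability $e^{-h}$ on $\xh$.
Its lowest point is
\[
x_0^N=\xh-\sum_jN\bigl((1+d_j)^{1/N}-1\bigr),
\]
which tends to $z$ as $N\to\infty$.
By \eqref{eq:ladder} and $1+d\leq e^d$, for all $y\in X$,
\[
f^N([y,\xh])\leq\min\{1,e^{-h}e^{\xh-y}\}=F_z([y,\xh]).
\]
Regular mechanisms have weakly increasing profit, so $V(f^N)\leq V(F_z)$.
Therefore $A(f)\leq V(F_z)-x_0^N$, and letting $N\to\infty$ gives $A(f)\leq G^*$.
\end{proof}

To evaluate $V(F_z)$, we pair types with advances so that the audit costs saved at an advance are offset by the utility conceded to the paired type.
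Only the savings at the highest advances remain.

\begin{lemma}\label{lem:exp}
If $h\in(0,H]$ and $z=\xh-h$, then
\[
\Gamma(h)-\frac{h}{\xh+\tau}\leq V(F_z)-z\leq\Gamma(h).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
In this proof, label each type in $[z,\xh]$ by its distance from $z$.
Then $F_z$ has density $e^{-x}$ on $[0,h)$, an atom $e^{-h}$ at $h$, and mean $1-e^{-h}$.
For a regular mechanism, expected profit minus $z$ equals
\begin{equation}\label{eq:objective}
\int_0^hb(y)e^{-y}\,dy-\int_0^hU(x)e^{-x}\,dx-e^{-h}U(h).
\end{equation}
Take $w$ and $v$ from \eqref{eq:Gamma}, and let $\chi(t)=t+\varphi(t)$.
As $t$ runs through $[0,w]$, $\varphi$ runs through $[0,h-w]$ and $\chi$ runs through $[0,h]$.
Also, $\chi'(t)=e^t/(e^t-t)$, so $e^{-\varphi}\varphi'=t\,e^{-\chi}\chi'$.

By \eqref{eq:A}, $t\,b(\varphi(t))\leq U(\chi(t))$ and $b(y)\leq U(h)/(h-y)$.
Together with $b\leq1$, these inequalities give
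\begin{align*}
\int_0^{h-w}b(y)e^{-y}\,dy&\leq\int_0^hU(x)e^{-x}\,dx,\\
\int_{h-w}^{h-v}b(y)e^{-y}\,dy&\leq e^{-h}U(h)\int_v^w\frac{e^t}t\,dt=e^{-h}U(h),\\
\int_{h-v}^hb(y)e^{-y}\,dy&\leq\Gamma(h).
\end{align*}
Summing proves the upper bound.

For the lower bound, define for $t\in[0,w]$
\[
B(t)=\frac vw\exp\Bigl(-\int_t^w\frac{dt'}{e^{t'}-t'}\Bigr),\qquad u(\chi(t))=tB(t),\qquad b_0(\varphi(t))=B(t).
\]
Let $b_0(y)=v/(h-y)$ on $[h-w,h-v]$ and $b_0=1$ on $[h-v,h]$.
With $(u,b_0)$ in place of $(U,b)$, the three bounds are equalities, so \eqref{eq:objective} equals $\Gamma(h)$.

Since $(tB)'=B\chi'$, we have $u'(\chi(t))=B(t)$.
Thus $u$ is convex and increasing, with $u(0)=0$, $u(h)=v$, and $u'(h)=v/w<1$.
For $y=\varphi(t)$, the line $x\mapsto b_0(y)(x-y)$ is the tangent to $u$ at $\chi(t)$.
For $y\geq h-w$, this line has slope at least $u'(h)$ and is at most $u(h)$ at $h$.
In both cases it lies below $u$ on $[0,h]$.

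Now let $a(y)=\max\{1-b_0(y),\,(h-y)/(\xh+\tau)\}$.
The first term ensures \eqref{eq:A}.
The second ensures \eqref{eq:B}, because $u$ is increasing and $(x-y)/(z+x+\tau)\leq(h-y)/(\xh+\tau)$ for $y<x\leq h$.
So $(u,a)$ is admissible on the support of $F_z$.
As $a$ exceeds $1-b_0$ by at most $h/(\xh+\tau)$, Lemma~\ref{lem:reduction} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Differentiating \eqref{eq:Gamma} gives $dv/dh=ve^{-v}(e^w-w)/w$.
Hence
\[
e^h\,\Gamma'(h)=1-v-e^v+\frac{ve^w}{w}=\int_v^w\Bigl(1-\frac vt\Bigr)\frac{e^t}{t}\,dt>0 .
\]
The second equality uses $\int_v^we^tt^{-2}\,dt=e^v/v-e^w/w+1$, which follows by integration by parts.
Next,
\[
\varphi(\infty)=\sum_{n\geq1}\int_0^\infty(te^{-t})^n\,dt=\sum_{n\geq1}\frac{n!}{n^{n+1}}<\infty .
\]
As $h\to\infty$, we thus have $w\to\infty$, and then $w-v\to0$ because $e^t/t\to\infty$.
So $\Gamma(h)=e^{-\varphi(w)-(w-v)}-e^{-h}$ tends to $\gamma$.

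Theorem~\ref{thm:worst} and Lemma~\ref{lem:exp} now give \eqref{eq:sandwich}, once the original unit of money is restored.
For the limit $\tau\to\infty$, take $h=H/k$.
For the limit $k\to0$, each fixed $h$ is eventually allowed in \eqref{eq:sandwich}.
So $\liminf G/k\geq\Gamma(h)$ for all $h$, and $G/k\to\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:audits}]
Let $K$ be the set of pairs $(\rho,\alpha)\in\mathbb R^2$ such that some debt lottery has expected revenue at least $\rho$ and ex-ante audit probability at most $\alpha$.
This set is convex.
It is closed because the set of lotteries is weakly compact, expected revenue is continuous in $D$, and $F([\xl,D))$ is lower semicontinuous in $D$.

Suppose $(\int R_m\,dF,\int a\,dF+\gamma)\notin K$.
Then this point is strictly separated from $K$ by a functional $\omega_1\rho-\omega_2\alpha$ with $\omega_1,\omega_2\geq0$.
Since the revenues and audit probabilities of lotteries are bounded, we may perturb the weights to make both positive.
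For the audit cost $k=\omega_2/\omega_1$, we obtain $V(F)-\gamma k>\Vd(F)$.
This contradicts Theorems~\ref{thm:worst} and~\ref{thm:gamma}.

So some lottery meets the bound on audits and collects at least $\int R_m\,dF\geq\xl$.
Mixing it with the face value $\xl$, which never audits, makes the revenues equal.

If the statement held for some $\gamma'<\gamma$, Theorem~\ref{thm:worst} would give $G\leq\gamma'k$ for all $k$.
This contradicts Theorem~\ref{thm:gamma}.
\end{proof}

The last proof pairs types with advances once more.
Since funds now matter, it uses \eqref{eq:B} as well as \eqref{eq:A}.

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
\emph{Claim (1).}
The case $x=\xl$ is trivial, so fix $x>\xl$.
The expression to be bounded equals $\int_{\xl}^xb-U(x)$.
By Lemma~\ref{lem:lines}, $\ell_y$ supports the convex function $U$ at a point weakly above $y$.
So $b(y)\geq U'(y)$ for almost all $y$, which gives the lower bound.

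For the upper bound, let $T=x+\tau$, take $s$ from \eqref{eq:g}, and put
\[
y_1=x-Tse^{1-s},\qquad y_2=x-Ts .
\]
For $t\in[y_2,x]$, let
\[
\delta(t)=T-T(e^s-es)\,e^{-(t-y_2)/T},\qquad Y(t)=t-\delta(t).
\]
Then $\delta'=1-\delta/T\geq0$ and $Y'=\delta/T$.
We have $\delta(y_2)=T(1+es-e^s)>0$, and this equals $y_2-\xl$ by \eqref{eq:g}.
Also, $\delta(x)=x-y_1$.
So $Y$ maps $[y_2,x]$ increasingly onto $[\xl,y_1]$, and $\xl<y_1<y_2<x$.

Inequalities \eqref{eq:A} and \eqref{eq:B} give
\begin{equation}\label{eq:three}
\begin{aligned}
b(Y(t))&\leq U(t)/\delta(t)&&\text{for }t\in[y_2,x],\\
b(y)&\leq U(x)/(x-y)&&\text{for }y\in[y_1,y_2],\\
b(y)&\leq1-\bigl(x-y-U(x)+U(y)\bigr)/T&&\text{for }y\in[y_2,x].
\end{aligned}
\end{equation}
Integrating, we obtain
\[
\int_{\xl}^{y_1}b\leq\frac1T\int_{y_2}^xU,\qquad
\int_{y_1}^{y_2}b\leq(1-s)U(x),\qquad
\int_{y_2}^xb\leq g(x)+sU(x)-\frac1T\int_{y_2}^xU .
\]
The sum of these inequalities is the upper bound.

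To attain the bound, let
\[
\rho=\exp\Bigl(-\int_{y_2}^x\frac1\delta\Bigr),\qquad C=\frac{Ts(1-s)}{1-s+s\rho}\in(0,Ts).
\]
Set $u(t)=C\exp(-\int_t^x1/\delta)$ on $[y_2,x]$, and interpolate linearly between $u(\xl)=0$ and $u(y_2)=\rho C$.
On $[y_2,x]$ we have $u'=u/\delta$ and $u''=u/(T\delta)>0$.
The two slopes at $y_2$ agree because $\delta(y_2)=y_2-\xl$.
So $u$ is convex, with $0<u'\leq C/\delta(x)<1$.

Define $b=1-a$ on $[\xl,x]$ by equality in \eqref{eq:three}, with $u$ in place of $U$.
The formulas agree at $y_1$, and they agree at $y_2$ by the choice of $C$.
The function $b$ is positive and increasing, and $b(x)=1$.
For type $x$ and advance $y_2$, both \eqref{eq:A} and \eqref{eq:B} bind, so $u(y_2)=a(y_2)(y_2+\tau)$.
By \eqref{eq:ratio}, $u(y)-a(y)(y+\tau)$ is therefore nonpositive below $y_2$ and nonnegative above $y_2$.

View the right side of \eqref{eq:IC} as a line in the deviating type.
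For $y\leq y_1$, it is the tangent to $u$ at $Y^{-1}(y)$.
For $y\geq y_1$, it passes through $(x,u(x))$ with slope $b(y)\geq b(y_1)=u'(x)$.
In both cases it lies below $u$ on $[\xl,x]$.
So $(u,a)$ is admissible on $[\xl,x]$, and $\int_{\xl}^xb-u(x)=g(x)$.
Passing to the regular mechanism from Lemma~\ref{lem:reduction} cannot lower this expression, so that mechanism attains the bound.

\emph{Claim (2).}
By Lemma~\ref{lem:reduction}, we may assume that $m$ is regular, so that $a$ weakly decreases.
Draw $D\in X$ such that $\Pr(D>y)$ equals the right limit of $a$ at $y$ for all $y<\xh$.
This lottery audits type $x$ with probability at most $a(x)$ and collects $\xl+\int_{\xl}^xa$.
Now apply claim~(1).

\emph{Claim (3).}
The solution $s$ of \eqref{eq:g} weakly increases in $x$, and hence so does $g$.
Thus claim~(2) gives $G\leq g(\xh)$.
Let $m$ attain the bound in claim~(1) at $\xh$; this mechanism does not depend on $k$.
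As $k\to\infty$, the distribution $F_{\xl}$ concentrates on $\xh$.
Therefore
\[
G\geq\int R_m\,dF_{\xl}-\xl-\int_{\xl}^{\xh}a(y)e^{-(y-\xl)/k}\,dy\;\longrightarrow\;R_m(\xh)-\xl-\int_{\xl}^{\xh}a=g(\xh).
\]

\emph{Claim (4).}
At $x=\xh$, the solution $s$ strictly increases in $H/(\xh+\tau)$.
It tends to $0$ as $\tau\to\infty$ and equals $s_0$ at $\xl=\tau=0$.
By \eqref{eq:g},
\[
\frac{g(\xh)}H=\frac{1-s/2}{e-\psi(s)},\qquad\text{where }\psi(s)=\frac{e^s-1-s}{s}=\sum_{n\geq1}\frac{s^n}{(n+1)!}.
\]
On $(0,1)$ we have $e-\psi\geq2$ and $\psi'\leq\psi'(1)=1$.
The derivative of the ratio in $s$ has the sign of $(1-s/2)\psi'-(e-\psi)/2$, which is therefore negative.
As $s\to0$, the ratio tends to $1/e$.
\end{proof}

\end{document}
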